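\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\DontPrintSemicolon
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\compress}{\textsc{Compress}}
\newcommand{\ipE}[2]{\langle #1,#2\rangle_{\rm E}}
\newcommand{\nE}[1]{\|#1\|_{\rm E}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{A Square-Root Barrier for Compressed Decentralized Optimization Over Time-Varying Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

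\begin{abstract}
Over a fixed directed network, gradient tracking keeps its linear convergence under unbiased compression, and a very accurate compressor costs almost nothing. We show that an accurate compressor can be very costly when the network changes with time. Fix any $c\ge0$ and $\varepsilon>0$, and suppose that $n$ agents use a compressor with relative mean-square error at least $n^{-c}$. Then every linear method with deterministic weights needs $n^{1/2-\varepsilon}$ rounds to halve its squared error on some sequence of strongly connected graphs of constant dynamic diameter. This holds for quadratic objectives of condition number one, even if the agents have unlimited memory, know their out-neighbors, and exchange unlimited information about the network. With exact communication, $O(\log n)$ rounds suffice on the same networks. We also give a method that takes $O(\sqrt n)$ rounds when the error is at most $n^{-2}$, so the exponent $1/2$ is sharp. A polynomial lower bound persists for random and data-dependent weights.
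\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{onsider} $n$ agents that cooperate to solve
\begin{equation}\label{eq:problem}
\min_{x\in\R^p} f(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where only agent $i$ knows $f_i$. The agents communicate over directed links that may change in every round, and each transmitted vector is compressed. We ask how much the compression slows down the best possible method.

For fixed directed graphs, Song, Shi, Pu and Yan~\cite{cpp} combined the Push-Pull/$\mathcal{AB}$ method~\cite{pushpull,ab} with an arbitrary unbiased compressor of relative mean-square error $C_2$. Their methods CPP and B-CPP converge linearly. In their experiments, CPP with a fine compressor is hard to tell apart from exact Push-Pull. Other compressed methods for fixed directed graphs appear in~\cite{taheri,toghani}. With a central server, the cost of compression is at most a factor of order $1+C_2$ in the number of rounds, up to logarithms~\cite{huang,he}. These results suggest that compression is nearly free once $C_2\ll1$.

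Time-varying directed graphs are the other standard setting for this family of methods. Without compression, they are handled by push-sum~\cite{nedicolshevsky,diging}, by Push-Pull~\cite{tvab,nnn}, and recently by PULM~\cite{pulm}, which needs no out-degrees. Sparsified communication is studied in~\cite{chen}. The known rates involve products of mixing weights and can deteriorate exponentially with $n$. It is natural to hope that better weights, more memory or error compensation would give a rate governed by the dynamic diameter $D$, the time needed to flood one message.

Existing lower bounds do not rule this out. Those in~\cite{ot,cbfn} concern methods with a single state variable or with prescribed weights. Those in~\cite{klo,ko} limit the number of bits in a message, and they lose their force when a message is long enough to describe the network, as is the case for large $p$. The bounds of~\cite{scaman} depend on the diameter or on the spectrum of a given mixing matrix.

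In this paper, we show that no choice of weights achieves such a rate, even with a compressor whose error is $n^{-100}$. Our contributions are the following.
\begin{itemize}
\item We prove that every linear method with deterministic weights needs $n^{1/2-\varepsilon}$ rounds on some network of constant dynamic diameter, whenever the compression error is at least $n^{-c}$ (Theorem~\ref{thm:main}). The weights may be negative, unbounded, and computed from everything an agent could have learned about the network. We know of no earlier lower bound in which an inverse-polynomial compression error causes a polynomial slowdown.
\item We construct one random network that forces $n^{\Omega(1)}$ rounds for all methods with random weights. For a suitable compressor, it does so for all linear-span methods (Theorem~\ref{thm:random}).
\item We propose Grow-and-Merge (GM), which averages in $17D\sqrt n$ rounds under fine compression on every network of dynamic diameter $D$ (Theorem~\ref{thm:gm}). Hence the exponent in Theorem~\ref{thm:main} is optimal.
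\end{itemize}
As a baseline, we also verify that $O(D\log n)$ rounds suffice with exact communication. The slowdown is therefore caused by the compression error.

Our proofs use barycentric spanners~\cite{ak} and the counting of sign patterns~\cite{sauer,dudley}. The counting argument behind GM is related to the token-gathering step of Haeupler and Karger~\cite{hk}. The weakness of linear relaying under noise is also familiar from amplify-and-forward schemes in Gaussian networks~\cite{adt}.

Section~\ref{sec:model} describes the model. The lower bounds are proved in Section~\ref{sec:lower}, and GM is analyzed in Section~\ref{sec:gm}. Section~\ref{sec:exact} treats exact communication, and Section~\ref{sec:conclusion} concludes.

\section{Notation and Assumptions}\label{sec:model}

Let $\calN=\{1,\dots,n\}$. We write $\|\cdot\|$ for the Euclidean norm and $e_j$ for the $j$-th unit vector. Except in Corollary~\ref{cor:opt}, the objectives are
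\begin{equation}\label{eq:quad}
f_i(x)=\tfrac12\|x-b_i\|^2,\qquad\text{so that}\qquad x^*=\frac1n\sum_{i=1}^n b_i .
\end{equation}
A lower bound for \eqref{eq:quad} is a lower bound for smooth and strongly convex problems of any condition number.

In round $k=1,2,\dots$, the agents communicate over a directed graph $\calG^k$ that contains all self-loops.

\begin{assumption}\label{as:graph}
Each $\calG^k$ is strongly connected. The dynamic diameter is at most $D$: for all $k,i,j$, there are agents $j=i_0,i_1,\dots,i_D=i$ such that $i_t\to i_{t+1}$ is an edge of $\calG^{k+t}$ for $0\le t<D$.
\end{assumption}

\begin{assumption}\label{as:compress}
Each call $\hat z=\compress(z)$ uses fresh randomness and satisfies
\[
\E[\hat z\mid z]=z,\qquad C_1\|z\|^2\le \E\big[\|\hat z-z\|^2\mid z\big]\le C_2\|z\|^2 .
\]
\end{assumption}

With $C_1=0$, this is the assumption of~\cite{cpp}. A positive $C_1$ says that the compressor does make errors. For example, Rand-$k$ has $C_1=C_2=p/k-1$. Another example, with $C_1=C_2=C$, is
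\begin{equation}\label{eq:spike}
\compress(z)=z+\sqrt C\,\|z\|\,\xi,\qquad \xi\ \text{uniform on }\{\pm e_1,\dots,\pm e_p\}.
\end{equation}
Any guarantee for the whole class of unbiased compressors has to cover these examples.

The \emph{stock} of agent $i$ consists of $b_i$ and all compressed vectors it has received, including its own. Its \emph{view} in round $k$ consists of $i$, $k$, its out-neighbors in $\calG^k$, and the round-$(k-1)$ views of its in-neighbors in $\calG^{k-1}$. The view thus contains everything about the network that could have reached the agent.

\begin{definition}\label{def:linear}
In each round of a \emph{linear method with $s$ packets}, every agent forms $s$ linear combinations of its stock, with real weights that are arbitrary functions of its view. It compresses them and broadcasts the results, together with its view, to its out-neighbors. Its estimate $x_i^k$ after round $k$ is a linear combination of its stock, with weights determined by the views received so far.

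In a \emph{randomized} linear method, the weights may also depend on a random seed. A \emph{span method} is a randomized linear method in which every view also records the stock of its agent, so that the weights may depend on the data and on the compression errors.
\end{definition}

A method may know $n$, $D$ and the compressor. For \eqref{eq:quad}, a gradient or proximal step at $x$ is a linear combination of $x$ and $b_i$. An agent can also form its own past compression errors. Hence Definition~\ref{def:linear} covers push-sum, Push-Pull, PULM, CPP and (with a seed) B-CPP, started from zero. It allows any rule for their weights, and any added momentum, difference compression or error compensation. It does not cover coordinate-dependent weights, as in~\cite{chen}, or coding over finite fields, as in~\cite{hk}.

For random vectors, let $\ipE{y}{z}=\E\langle y,z\rangle$ and $\nE z^2=\ipE zz$. The \emph{error} of a packet $z$ is $\nu_z=\hat z-z$.

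\begin{lemma}\label{lem:orth}
Fix a linear method and a graph sequence. With respect to $\ipE\cdot\cdot$, every error is orthogonal to all $b_i$ and to all other errors, and $\nE{\nu_z}^2\ge C_1\nE z^2$.
\end{lemma}
\begin{proof}
List the calls to the compressor in order of time. Each error has mean zero given the earlier calls, which gives the orthogonality. The inequality follows from Assumption~\ref{as:compress}.
\end{proof}

The lower bounds use the compressor only through Lemma~\ref{lem:orth}.

\section{A Lower Bound for Linear Methods with Compression}\label{sec:lower}

A relay that hears many packets cannot tell which of them has no other route. It must therefore forward many of them with comparable weights, and this dilutes the important one. We repeat the dilution until the important signal falls below the compression error. A tree of relays could do this only with more than $n$ agents, so we feed the same few distracting vectors into the relays many times. The main difficulty is to show that signed weights cannot cancel these vectors.

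\subsection{A Random Relay Block}

Fix integers $\ell\ge1$ and $q\ge2$, and set
\begin{equation}\label{eq:widths}
N=R_0=q^{22\ell^2},\qquad R_t=R_{t-1}/q^{g_t},\qquad g_t=5(\ell-t+1)\quad(1\le t\le\ell).
\end{equation}
A \emph{block} has layers $0,\dots,\ell$, with $R_t$ nodes in layer $t$. The nodes of layer $0$ are the \emph{ports} $1,\dots,N$. The first node of layer $\ell$ is the \emph{gate}.

The \emph{wiring} is drawn independently for each $t=1,\dots,\ell$. Choose a uniformly random injection $\pi_t$ from layer $t$ to layer $t-1$, and let $Q_t$ be the set of nodes of layer $t-1$ outside its image. Node $w$ of layer $t$ has the input set
\[
S_w=\{\pi_t(w)\}\cup Q_{t,w},
\]
where the $Q_{t,w}$ are independent uniformly random subsets of $Q_t$. Write $\rho(w)=\pi_1\circ\dots\circ\pi_t(w)$. The port $\rho=\rho(\text{gate})$ is called \emph{marked}. It is joined to the gate by a path.

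A \emph{response} is a rule that attaches to each node $w$ a subspace $V_w\subseteq\R^N$ of dimension at most $s$, subject to two conditions.
\begin{itemize}
\item For a port $j$, $V_j\subseteq\R e_j$, and $V_j$ does not depend on the wiring.
\item For $w$ in layer $t\ge1$, $V_w\subseteq\sum_{u\in S_w}V_u$, and $V_w$ is determined by $S_w$ and the wiring of layers $1,\dots,t-1$.
\end{itemize}

\begin{lemma}\label{lem:block}
For every $\ell$ there is $q_0$ such that the following holds for all $q\ge q_0$, all $s\le q$ and every response. With probability at least $1-1/q$,
\begin{equation}\label{eq:hidden}
z_\rho^2\le N^{-\ell/2}\|z\|^2\qquad\text{for all }z\in V_{\rm gate}.
\end{equation}
\end{lemma}
\begin{proof}
The proof is given in the Supplementary Material.
\end{proof}

A block has at most $2N$ nodes, while the factor in \eqref{eq:hidden} can be any fixed power of $1/N$.

\subsection{A Time-Varying Network}

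Given $c\ge0$ and $0<\varepsilon\le1/4$, define the constants
\begin{equation}\label{eq:constants}
\ell=\Big\lceil\frac{8(c+1)}{\varepsilon}\Big\rceil,\qquad \tau=2\ell+4,\qquad D=2\tau,\qquad \gamma=\frac{\varepsilon}{66\ell^2}.
\end{equation}
In the rest of this section, $n$ is large in terms of $c$ and $\varepsilon$, and we assume $s\le n^\gamma$ and $C_1\ge n^{-c}$. Let $q=\lfloor n^\gamma\rfloor$, so that $n^{\varepsilon/4}\le N\le n^{\varepsilon/3}$. Set
\begin{equation}\label{eq:sizes}
\lambda=N^{-\ell/2}\le n^{-c-1},\qquad m=\Big\lfloor\sqrt{\frac{n}{2N}}\Big\rfloor,\qquad P=\Big\lfloor\frac{m}{8N^2}\Big\rfloor\ge n^{1/2-\varepsilon}.
\end{equation}

The network runs for at most $P$ \emph{phases} of $\tau$ rounds and is complete afterwards. The following roles are played by distinct agents.
\begin{itemize}
\item There are $m$ \emph{sources} $a=1,\dots,m$ and one \emph{center}.
\item Each source $a$ has $mN$ \emph{feeders} $F_{a,j,i}$, where $j\le m$ and $i\le N$.
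\item Each phase has $m$ blocks of its own. A block consists of its nodes and one \emph{switch} $(u,w)$ for every pair of nodes in consecutive layers.
\item Each round has $2m$ \emph{guards} of its own.
\end{itemize}
Feeders and switches keep a sender from learning the wiring from its out-neighbors. Guards make each graph strongly connected. A block has at most $2N+N^2$ agents, so the number of roles is at most
\[
1+m+m^2N+Pm(2N+N^2+2\tau)\le 2m^2N\le n.
\]
The remaining agents have no role. We take $p\ge m$ and use the data
\begin{equation}\label{eq:data}
b_a=e_a\ \text{ for each source }a,\qquad b_i=0\ \text{ otherwise},\qquad\text{so that}\quad \|x^*\|^2=m/n^2 .
\end{equation}

At the start of a phase, some sources are \emph{active}. Each active source $a$ has a \emph{cluster} $K_a$ of agents, and the clusters are disjoint. Initially all sources are active, and $K_a$ consists of $a$ and its feeders.

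A \emph{plan} for the phase names some active sources that will \emph{retire}. To every other active source $a$, it gives a separate block of the phase, a wiring of that block, and an assignment of distinct sources to its ports. The marked port is assigned $a$, and all other ports are assigned retiring sources. The plan determines the following edges.
\begin{itemize}
\item Round $1$: for each active $a$, every member of $K_a$ sends to $a$.
\item Round $2$: every active source sends to all its feeders.
\item Round $3$: $F_{a,j,i}$ sends to port $i$ of block $j$ if $a$ is assigned to that port.
\item Round $2t+2$, for $1\le t\le\ell$: in every used block, each node $u$ of layer $t-1$ sends to all switches $(u,w)$.
\item Round $2t+3$, for $1\le t\le\ell$: each of these switches $(u,w)$ sends to $w$ if $u\in S_w$.
\item Round $\tau$: the gates of the used blocks and the retiring sources send to the center.
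\end{itemize}
We call round $2t+4$ the \emph{turn} of layer $t$.

There are also edges that do not depend on the plan. The \emph{units} of the phase are the clusters and, from round $2$ on, all $m$ blocks of the phase. In every round:
\begin{itemize}
\item the center sends to everyone;
\item every agent outside the units sends to the center;
\item all members of each unit send to a new guard reserved for that unit, which joins the unit after the round.
\end{itemize}
At the end of the phase, the block given to $a$ joins $K_a$, along with its guards. The unused blocks and the clusters of retiring sources cease to be units, and these sources cease to be active.

\begin{lemma}\label{lem:network}
For any choice of plans, Assumption~\ref{as:graph} holds with $D=2\tau$. Moreover, fix the earlier phases and a used block. The view of a node $w$ of layer $t$ at its turn is determined by the port assignment of this block, the wiring of its layers below $t$, and $S_w$ (for a port, by the assignment alone).
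\end{lemma}
\begin{proof}
In each graph, every agent has a path to the center, either directly or through the current guard of its unit. The center sends to everyone, so the graph is strongly connected.

Starting from the first round of a phase, an agent outside the clusters reaches the center at once. A member of $K_a$ reaches $a$ in round $1$. It then reaches the center in round $\tau$, directly if $a$ retires and through the marked port otherwise. The center reaches everyone in the next round. Any $2\tau$ consecutive rounds contain either a complete graph or a whole phase and the round after it. This gives the dynamic diameter.

Before round $\tau$, the center hears only agents outside the units, and during the phase they have heard only the center and themselves. So the views sent by the center during the phase do not depend on the plan. Neither do the views sent by the sources in round $2$. A feeder or switch learns only whether its own outgoing edge is present, in addition to the views it receives. A guard that has joined a unit sends only to later guards during the phase. The last claim now follows by induction on $t$.
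\end{proof}

\subsection{Error Analysis}

Fix a linear method. We maintain for each source $a$ a random vector $u_a$, its \emph{certificate}. Either $u_a=0$, or $a$ is active and the following hold.
\begin{itemize}
\item[(P1)] $u_a-b_a$ is a linear combination of errors made in earlier phases by gates of blocks given to $a$.
\item[(P2)] $\nE{u_a}^2\le3/2$.
\item[(P3)] $u_a$ is orthogonal to the stock of every agent outside $K_a$.
\end{itemize}
Orthogonality always refers to $\ipE\cdot\cdot$. Initially $u_a=b_a$. By (P1) and Lemma~\ref{lem:orth}, the certificates are mutually orthogonal.

During a phase, define the \emph{signature} of a random vector $z$ as $\sigma(z)=(\ipE{z}{u_a})_{a\le m}$, using the certificates from the start of the phase. By (P2) and Bessel's inequality,
\begin{equation}\label{eq:bessel}
\|\sigma(z)\|^2\le2\nE z^2 .
\end{equation}
New errors are orthogonal to all certificates, so $\sigma(\hat z)=\sigma(z)$ for every packet of the phase. Signatures therefore evolve as if there were no compression.

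We say that a plan \emph{hides} a non-retiring source $a$ if every packet $z$ sent by the gate of its block in round $\tau$ satisfies $\sigma(z)_a^2\le\lambda\|\sigma(z)\|^2$.

\begin{lemma}\label{lem:update}
Suppose that $u_a\ne0$ and that the plan hides $a$. Then there is a vector $u_a'$ that satisfies (P1) and (P3) at the end of the phase, with $\nE{u_a'}^2\le\nE{u_a}^2+2s/n$.
\end{lemma}
\begin{proof}
Let $Z$ be the list of packets with $\nE z>0$ that the gate sends in round $\tau$. Define
\[
u_a'=u_a-\sum_{z\in Z}\frac{\ipE{z}{u_a}}{\nE{\nu_z}^2}\,\nu_z .
\]
This vector satisfies (P1). By \eqref{eq:bessel}, Lemma~\ref{lem:orth} and \eqref{eq:sizes},
\[
\ipE z{u_a}^2\le2\lambda\nE z^2\le\frac{2\lambda}{C_1}\nE{\nu_z}^2\le\frac2n\nE{\nu_z}^2 .
\]
The terms of $u_a'$ are orthogonal, so the norm bound follows.

It remains to check (P3). Consider the cluster of $a$ together with the unit of its block. During the phase, the only edges leaving them go to their own guards, or from the gate to the center in round $\tau$. Let $y$ be a vector in the stock of an agent outside the new cluster, other than the vectors $\hat z$ with $z\in Z$. Then $y$ is orthogonal to $u_a$. It is also a combination of data and of errors other than the $\nu_z$, because the $\nu_z$ arise in the last round. Hence $y$ is orthogonal to $u_a'$. For $z\in Z$, the same reasoning shows that $z$ is orthogonal to all $\nu_{z'}$ with $z'\in Z$. Therefore
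\[
\ipE{\hat z}{u_a'}=\ipE z{u_a}-\ipE z{u_a}=0. \qedhere
\]
\end{proof}

After each phase, we replace $u_a$ by $u_a'$ whenever Lemma~\ref{lem:update} applies, and by $0$ otherwise. Since $1+2sP/n\le3/2$, property (P2) holds throughout.

To find good plans we use the following \emph{trial} on a set $U$ of at least $N$ active sources. Fix $|U|-N+1$ available blocks. Choose a uniformly random set $Q\subset U$ of $N-1$ sources to retire, and match $U\setminus Q$ to the blocks uniformly at random. Draw an independent wiring for each block. Assign its matched source to the marked port, and assign $Q$ to the other ports in uniformly random order.

\begin{lemma}\label{lem:trial}
Given the earlier phases, whether a source is hidden depends only on its block and on the wiring and port assignment of that block. In a trial on $U$, the expected number of sources in $U\setminus Q$ that are not hidden is at most $|U|/q$.
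\end{lemma}
\begin{proof}
By (P3), all agents outside the clusters start the phase with stocks of signature zero. The center hears no member of a unit before round $\tau$, so all its packets in the phase have signature zero. The packets of a feeder of $a$ have signatures supported on coordinate $a$. Hence the signatures in a block are supported on its $N$ assigned sources, which we identify with the ports.

Let $V_w\subseteq\R^N$ be the span of the signatures of the packets that $w$ sends at its turn. A switch $(u,w)$ holds only signatures in $V_u$, so $V_w\subseteq\sum_{u\in S_w}V_u$. All weights that enter $V_w$ are functions of views contained in the view of $w$. By Lemma~\ref{lem:network}, the subspaces $V_w$ form a response for each fixed port assignment, and they do not depend on the rest of the plan. This proves the first claim.

Now fix one block of the trial. Whatever its wiring is, its port assignment is a uniformly random injection of the ports into $U$. So the assignment and the wiring are independent. Conditioning on the assignment and applying Lemma~\ref{lem:block}, we see that the source at the marked port is hidden with probability at least $1-1/q$. Summing over the blocks proves the second claim.
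\end{proof}

The next theorem is the main result of the paper.

\begin{theorem}\label{thm:main}
Let $c\ge0$ and $0<\varepsilon\le1/4$, and let $D=O((c+1)/\varepsilon)$ and $\gamma>0$ be given by \eqref{eq:constants}. Let $n$ be large in terms of $c$ and $\varepsilon$, let $p\ge\sqrt n$, and let the compressor satisfy Assumption~\ref{as:compress} with $C_1\ge n^{-c}$. Then for every linear method with $s\le n^\gamma$ packets, there is a graph sequence satisfying Assumption~\ref{as:graph} such that, on the data \eqref{eq:data},
\begin{equation}\label{eq:lower}
\E\|x_i^k-x^*\|^2\ge\tfrac12\|x^*\|^2
\end{equation}
for every agent $i$ and every $k\le n^{1/2-\varepsilon}$.
\end{theorem}
\begin{proof}
We build the plan of each phase as follows. Let $U$ be the set of active sources. While $|U|\ge N$, use Lemma~\ref{lem:trial} to fix an outcome of the trial in which at most $|U|/q$ sources of $U\setminus Q$ are not hidden. Retire $Q$, keep the blocks of the hidden sources, and release the other blocks. Then replace $U$ by the set of sources that were not hidden. When $|U|<N$, retire all of $U$.

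There are always enough blocks, since each source keeps at most one. By the first claim of Lemma~\ref{lem:trial}, the resulting plan hides every non-retiring source. The loop runs at most $\log_2m$ times, so at most $N(1+\log_2m)\le N^2$ sources retire. Signatures are expectations, so the plan does not depend on the outcomes of the compressor.

Let $M$ be the number of nonzero certificates after $P$ phases. Then $M\ge m-PN^2\ge7m/8$. Stocks only grow, so for $k\le\tau P$ the estimate $x_i^k$ lies in the span of the final stock of agent $i$. This agent belongs to at most one cluster. By (P3), $x_i^k$ is orthogonal to at least $M-1$ nonzero certificates. By (P1), each of them satisfies $\ipE{x^*}{u_a}=1/n$. Bessel's inequality and (P2) give
\begin{equation}\label{eq:final}
\nE{x_i^k-x^*}^2\ge\frac{2(M-1)}{3n^2}.
\end{equation}
For $m\ge8$, the right-hand side is at least $m/(2n^2)=\frac12\|x^*\|^2$. Finally, $\tau P\ge n^{1/2-\varepsilon}$ by \eqref{eq:sizes}.
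\end{proof}

The sequence in Theorem~\ref{thm:main} is tailored to the method. A polynomial bound also holds for a sequence that is drawn without knowing the method.

\begin{theorem}\label{thm:random}
Let $c,\varepsilon,D,\gamma,n,p$ and $s$ be as in Theorem~\ref{thm:main}. There is a random graph sequence that always satisfies Assumption~\ref{as:graph}, whose law depends only on $n,c,\varepsilon$, and for which \eqref{eq:lower} holds for all $i$ and all $k\le n^\gamma$ in both of the following cases:
\begin{enumerate}
\item[(a)] for every randomized linear method and every compressor satisfying Assumption~\ref{as:compress} with $C_1\ge n^{-c}$;
\item[(b)] for every span method, if $p\ge n^5$ and the compressor is \eqref{eq:spike} with $C\ge n^{-c}$.
\end{enumerate}
The expectation now includes the graphs and the seed.
\end{theorem}
\begin{proof}
Use $P'=\lfloor q/16\rfloor\le P$ phases, and note that $\tau P'\ge n^\gamma$. The plan of each phase is a single trial on all active sources. Sources that are not hidden stay active, so the plans do not depend on the method. Since $qN\le m$, at least $N$ sources are always active.

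For (a), condition on the seed. By Lemma~\ref{lem:trial}, each phase loses at most $N+m/q$ certificates in expectation. The final number $M$ of nonzero certificates thus satisfies $\E M\ge7m/8$. Taking expectations in \eqref{eq:final} gives \eqref{eq:lower}.

For (b), draw in advance one direction $\xi$ for each round, agent and packet. There are at most $n^2$ of them in these phases. With probability at least $1-n^2(n^2+m)/p\ge1-2/n$, they lie on distinct coordinate axes, none of which is among the first $m$. Condition on such directions and on the seed. By induction, every stock is now determined by the network part of the view, so the method is a linear method. The conclusion of Lemma~\ref{lem:orth} holds for the ordinary inner product of $\R^p$. The argument for (a) then gives
\[
\E\|x_i^k-x^*\|^2\ge\Big(1-\frac2n\Big)\frac{2(7m/8-1)}{3n^2}\ge\frac{m}{2n^2}. \qedhere
\]
\end{proof}

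\begin{remark}
Suppose that a linear method has the guarantee $\E\|x_i^k-x^*\|^2\le A\varrho^k\cdot\frac1n\sum_j\|b_j\|^2$ under the hypotheses of Theorem~\ref{thm:main}. Then $\ln(1/\varrho)\le\ln(2nA)/\lfloor n^{1/2-\varepsilon}\rfloor$. In particular, no extension of CPP within Definition~\ref{def:linear} has a rate that depends only on $D$, $C_2$ and the condition number, with a prefactor polynomial in $n$.
\end{remark}

\section{A Grow-and-Merge Method with Compression (GM)}\label{sec:gm}

In the network above, each phase adds new agents to every cluster. The construction stops after about $\sqrt n$ phases because it runs out of agents. GM exploits this limitation on an arbitrary network.

The method keeps $\sum_ib_i$ split into \emph{pieces}, each owned by one agent. It spreads copies of the pieces until two of them meet, and then adds them. After $D$ rounds of waiting, every view contains all earlier graphs, so the agents agree on every decision in Algorithm~\ref{alg:gm}. Ties are broken by a fixed rule.

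\begin{algorithm}
\caption{Grow-and-Merge}\label{alg:gm}
\KwIn{$n$, $D$, and the vector $b_i$ at each agent $i$}
\KwOut{an estimate $x_i$ of $\frac1n\sum_jb_j$ at each agent $i$}
Each agent $i$ owns the piece $b_i$.\;
\While{the number $m$ of pieces exceeds $\sqrt n$}{
 Declare every piece $a$ open, and let $H_a$ consist of its owner.\;
 \For{$\lfloor2n/m\rfloor$ stages, or until at most one piece is open}{
  For $D$ rounds, each agent in $H_a$, with $a$ open, compresses and broadcasts its copy of $a$. Then wait $D$ rounds.\;
  \emph{Grow:} for each open $a$, add to $H_a$ one outside agent that received a copy of $a$.\;
  \emph{Merge:} while some agent lies in $H_a\cap H_{a'}$ for two open pieces, it adds its two copies. The sum replaces $a$ and $a'$ as a closed piece owned by this agent.\;
 }
 Each agent adds all the pieces it owns into one piece.\;
}
Flood the remaining pieces one at a time, for $D$ rounds each. Every agent forwards the first copy it obtains.\;
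Each agent outputs the sum of its copies of these pieces, divided by $n$.
\end{algorithm}

\subsection{Convergence Analysis for GM}

For $I\subseteq\calN$, let $\beta_I=\sum_{i\in I}\|b_i\|$. We say that a random vector $v$ \emph{represents $I$ at depth $d$} if
\[
\E v=\sum_{i\in I}b_i\qquad\text{and}\qquad\nE{v-\E v}^2\le\big((1+C_2)^d-1\big)\beta_I^2 .
\]

\begin{lemma}\label{lem:depth}
If $v$ represents $I$ at depth $d$, then $\compress(v)$ represents $I$ at depth $d+1$. If $v$ and $v'$ represent disjoint sets at depth $d$, then $v+v'$ represents their union at depth $d$.
\end{lemma}
\begin{proof}
Compression preserves the mean and adds at most $C_2\nE v^2\le C_2(\nE{v-\E v}^2+\beta_I^2)$ to the variance. The second claim is the triangle inequality for $\nE\cdot$.
\end{proof}

\begin{theorem}\label{thm:gm}
Under Assumptions~\ref{as:graph} and~\ref{as:compress}, GM is a linear method with one packet that stops within $17D\sqrt n$ rounds. For every agent $i$,
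\[
\nE{x_i-x^*}\le\theta\cdot\frac1n\sum_{j=1}^n\|b_j\|,\qquad\text{where }\theta^2=(1+C_2)^{8\sqrt n+D}-1 .
\]
\end{theorem}
\begin{proof}
At the start of each stage, the sets $H_a$ of the open pieces are disjoint. So every agent has at most one vector to send. At least two pieces are open, so $H_a\ne\calN$. A path as in Assumption~\ref{as:graph} from $H_a$ to an outside agent has an edge that leaves $H_a$. Hence the grow step is possible.

After $j$ stages, the open pieces have disjoint sets of size $j+1$, so there are at most $n/(j+1)$ of them. At the end of the inner loop, at most $m/2$ pieces are therefore open. The others have been merged in pairs, which leaves at most $3m/4$ pieces. Since $m>\sqrt n$ in every pass of the outer loop, the total number of stages is at most
\[
2\sqrt n\sum_{j\ge0}(3/4)^j=8\sqrt n .
\]
The stages take at most $16D\sqrt n$ rounds, and the flooding takes at most $D\sqrt n$ rounds.

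The pieces always represent a partition of $\calN$. Each stage raises the depth by at most one, and the flooding raises it by at most $D$. Lemma~\ref{lem:depth} gives the error bound.
\end{proof}

\begin{remark}
Fix $c\ge2$ and $0<\varepsilon\le1/4$, take $D$ from \eqref{eq:constants}, and suppose that $n^{-c}\le C_1\le C_2\le n^{-2}$. Consider the task of guaranteeing $\E\|x_i-x^*\|^2\le\frac1{4n^2}\sum_j\|b_j\|^2$ for all data. Here $\theta^2=O(n^{-3/2})$, so GM performs the task in $O(\sqrt n)$ rounds for large $n$. By Theorem~\ref{thm:main}, no linear method performs it in $n^{1/2-\varepsilon}$ rounds.
\end{remark}

GM also handles general objectives, down to a floor set by the compressor.

\begin{corollary}\label{cor:opt}
Let each $f_i$ be $\mu$-strongly convex and $L$-smooth, let $\kappa=L/\mu$, and put $T_i(x)=x-\nabla f_i(x)/L$. Let $x_i^{(0)}=0$, and let $x_i^{(t+1)}$ be the output of GM on the inputs $T_j(x_j^{(t)})$. If $\theta\le1/(2\kappa)$, then
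\[
\max_i\nE{x_i^{(t)}-x^*}\le\Big(1-\frac1{2\kappa}\Big)^t\|x^*\|+2\kappa\theta B,\qquad B=\frac1n\sum_j\|T_j(x^*)\| .
\]
\end{corollary}
\begin{proof}
Denote the left-hand side by $\delta_t$. Each $T_j$ is $(1-1/\kappa)$-Lipschitz, and $\frac1n\sum_jT_j(x^*)=x^*$. Applying Theorem~\ref{thm:gm} conditionally on the inputs gives $\delta_{t+1}\le(1-1/\kappa)\delta_t+\theta(\delta_t+B)$. Iterating this inequality proves the claim.
\end{proof}

\section{Comparison with Exact Communication}\label{sec:exact}

The barrier needs both a changing network and a compression error. On a fixed graph, the agents learn the graph in $D$ rounds, add their vectors along a shortest-path tree, and flood the sum. This takes $3D$ rounds and has depth $2D$ in the sense of Lemma~\ref{lem:depth}. The next proposition removes the error instead.

\begin{proposition}\label{prop:exact}
Under Assumption~\ref{as:graph} and with $C_2=0$, there is a linear method with one packet that gives $x^*$ to every agent within $D(2\lceil\log_2n\rceil+1)$ rounds.
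\end{proposition}
\begin{proof}
Suppose that the agents of a commonly known set $I$ hold vectors $y_a$ with $\sum_{a\in I}y_a=\sum_ib_i$. We reduce $|I|$ to at most $\lceil|I|/2\rceil$ in $2D$ rounds. Starting from $I=\calN$, repeating this step and flooding the last vector proves the claim.

Let $z_i^0=y_i$ for $i\in I$, and $z_i^0=0$ otherwise. In round $t=1,\dots,D$ of the step, agent $i$ broadcasts $z_i^{t-1}$ and lets $z_i^t$ be the sum of the vectors it receives. All coefficients are nonnegative, so $z_i^D$ involves every $y_a$. After $D$ more rounds, all agents know these coefficients.

Each agent now performs the same computation, starting from $J=\emptyset$. For $t=1,\dots,D$, and for each $i$ in turn, let $A$ be the set of indices outside $J$ that occur in $z_i^t$. If $|A|\ge2$, record the group $(A,i)$ and add $A$ to $J$.

After pass $t$, every $z_i^t$ involves at most one index outside $J$. This also holds for $t=0$. So when $(A,i)$ is recorded, agent $i$ has received, for each $a\in A$, a positive multiple of $y_a$ plus a combination of vectors from earlier groups. These received vectors form a triangular system. By back substitution, $\sum_{a\in J}y_a$ is a sum of one vector per group, and the agent of the group can form that vector from its stock. At the end $|I\setminus J|\le1$, and there are at most $|J|/2$ groups. The agents of the groups, together with $I\setminus J$, form the new set.
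\end{proof}

The back substitution recovers a weak signal by subtracting much larger vectors from it. Lemma~\ref{lem:block} shows that the network can force the ratio between the two to exceed any given power of $n$, whatever the weights are. A relative error of $n^{-c}$ then erases the signal.

\section{Conclusions}\label{sec:conclusion}

We determined the exponent of the round complexity of linear methods with fine unbiased compression over time-varying directed networks of constant dynamic diameter. An inverse-polynomial compression error raises the complexity from $O(\log n)$ to between $n^{1/2-\varepsilon}$ and $O(\sqrt n)$. Memory, error compensation and knowledge of the out-neighbors do not remove this cost.

The results are asymptotic, and we have not optimized the constants. The lower bounds concern the time to reach a given accuracy, and not the limiting rate as $k\to\infty$. GM stores the packets of a stage and relies on exchanging network information. It remains open whether the exponent $1/2$ is also correct for random weights, where Theorem~\ref{thm:random} gives only a small positive exponent, and whether the barrier extends to coordinate-dependent weights.

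\section*{Supplementary Material}

\subsection*{A. Two Facts on Subspaces}

The first fact says that, apart from a few exceptional coordinates, no coordinate of a low-dimensional subspace can be large on its own.

\begin{lemma}\label{lem:light}
Let $V\subseteq\R^S$ be a subspace of dimension at most $s$, and let $h\ge1$ be an integer. There is a set $H\subseteq S$ with $|H|\le hs$ and the following property. If $a\in S\setminus H$, $v\in V$ and $v_a\ne0$, then $|v_j|\ge|v_a|/s$ for at least $h$ indices $j\in H$.
\end{lemma}
\begin{proof}
Regard the coordinates as linear functionals on $V$. Among them, choose a basis $B_1$ of their span with maximal volume. By Cramer's rule, every coordinate is a combination of $B_1$ with coefficients in $[-1,1]$. Remove $B_1$ and repeat with the remaining coordinates. This gives disjoint sets $B_1,\dots,B_h$ of size at most $s$, and we let $H$ be their union. For $a\notin H$ and every $i$, we have $|v_a|\le\sum_{j\in B_i}|v_j|$. So each $B_i$ contains a suitable index.
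\end{proof}

The second fact prevents cancellation. A vector with many large entries on a random support is far from any fixed subspace of small dimension, even if the vector is chosen after the support.

\begin{lemma}\label{lem:half}
Let $U\subseteq\R^R$ be a subspace of dimension at most $r$, let $Q\subseteq\{1,\dots,R\}$, and let $Q'$ be a uniformly random subset of $Q$. With probability at least $1-(R+1)^{2r}e^{-h/16}$, the following holds. Every $v\in\R^R$ that vanishes on $Q\setminus Q'$ and has $|v_j|\ge2$ for at least $h$ indices $j\in Q'$ satisfies $\dist(v,U)^2\ge h/8$.
\end{lemma}
\begin{proof}
The sets $\{j:u_j>1\}$, for $u\in U$, shatter no set of $r+1$ indices. Indeed, these indices satisfy a nontrivial relation $\sum_j\alpha_ju_j=0$ on $U$, and we may take $\sum_j\alpha_j\ge0$. If $u_j>1$ held exactly for those indices with $\alpha_j>0$, then $\sum_j\alpha_ju_j>\sum_j\alpha_j\ge0$, a contradiction. By Sauer's lemma~\cite{sauer}, there are at most $\sum_{i\le r}\binom Ri\le(R+1)^r$ such sets. Applying this to $u$ and $-u$, we find at most $(R+1)^{2r}$ sets of the form
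\[
A(u)=\{j\in Q:|u_j|>1\}.
\]
For one such set $A$ with $|A|>h/2$, Hoeffding's inequality gives $|A\setminus Q'|\ge|A|/4$, except with probability $e^{-|A|/8}\le e^{-h/16}$. By the union bound, we may assume that this holds for all of them.

Take $v$ as in the statement and $u\in U$. If $|A(u)|\le h/2$, then at least $h/2$ indices have $|v_j|\ge2$ and $|u_j|\le1$. Otherwise, at least $h/8$ indices have $v_j=0$ and $|u_j|>1$. In both cases $\|v-u\|^2\ge h/8$.
\end{proof}

\subsection*{B. Proof of Lemma~\ref{lem:block}}

For a node $w$ of layer $t$, the port $\rho(w)$ has no path to any other node of layer $t$. This follows by induction on $t$, since $\pi_t(w)$ belongs to no input set other than $S_w$. Consequently,
\begin{equation}\label{eq:private}
z_{\rho(w)}=0\qquad\text{for all }z\in V_{w'},\text{ if }w'\ne w\text{ lies in the same layer}.
\end{equation}
Let $V^t$ be the sum of the subspaces of layer $t$, so that $V^t\subseteq V^{t-1}$. Put $\lambda_t=N^{-t/2}$. Call a node $w$ of layer $t$ \emph{good} if
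\[
z_{\rho(w)}^2\le\lambda_t\|z\|^2\qquad\text{for all }z\in V^t ,
\]
and \emph{bad} otherwise. All ports are good. We prove the following claim for $1\le t\le\ell$ and large $q$.

\medskip
\noindent\emph{Claim.} Condition on a wiring of layers $1,\dots,t-1$ for which layer $t-1$ has at most $R_t$ bad nodes. Then each node of layer $t$ is bad with probability at most $5q^{3-g_t}$.
\medskip

Write $R=R_{t-1}$, and index $\R^R$ by the nodes of layer $t-1$. Define $\phi:V^{t-1}\to\R^R$ by $\phi(z)_u=z_{\rho(u)}$.

\emph{Bounding $\phi$ outside a small subspace:}
Each good coordinate of $\phi$ is a functional of squared norm at most $\lambda_{t-1}$. So the map formed by the good coordinates has squared Frobenius norm at most $\lambda_{t-1}R$. All its squared singular values beyond the first $R_t$ are therefore at most $\lambda_{t-1}R/R_t$. Let $W\subseteq\R^R$ be spanned by its leading $R_t$ left singular vectors (all of them, if there are fewer) and by the unit vectors of the bad nodes. Then $\dim W\le2R_t$, and
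\begin{equation}\label{eq:svd}
\dist(\phi(z),W)^2\le\frac{\lambda_{t-1}R}{R_t}\,\|z\|^2\qquad\text{for all }z\in V^{t-1}.
\end{equation}

Now fix a node $w$ of layer $t$. Write $a=\pi_t(w)$ and $h=q^2R_t\le R$.

\emph{The input $a$ is rarely exceptional:}
By \eqref{eq:private}, the subspace $\phi(V_w)$ is supported on $S_w$. Let $H\subseteq S_w$ be the set that Lemma~\ref{lem:light} gives for it. This set is a function of $S_w$. The law of $(a,S_w)$ is invariant under permutations of layer $t-1$, so $a$ is uniform on $S_w$ given $S_w$. Since $|Q_t|\ge3R/4$, Hoeffding's inequality gives $|S_w|\ge R/4$, except with probability $e^{-R/32}$. Using $s\le q$, we obtain
\begin{equation}\label{eq:eventone}
\Pr[a\in H]\le\frac{4hs}{R}+e^{-R/32}\le4q^{3-g_t}+e^{-h/32}.
\end{equation}

\emph{The other nodes rarely allow cancellation:}
Let
\[
U=W+\sum_{w'\ne w}\phi(V_{w'}),
\]
where the sum runs over layer $t$. Its dimension is at most $(s+2)R_t\le3qR_t$. Condition on $\pi_t$ and on the sets $Q_{t,w'}$ with $w'\ne w$. This fixes $U$, while $Q_{t,w}$ remains a uniformly random subset of $Q_t$. So the conclusion of Lemma~\ref{lem:half} holds for $U$, $Q_t$ and $Q_{t,w}$, except with probability
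\begin{equation}\label{eq:eventtwo}
(R+1)^{6qR_t}e^{-h/16}\le e^{-h/32}.
\end{equation}
Here we used $q\ge192\ln(N+1)$, which holds for large $q$.

\emph{Combining the two events:}
Suppose that $a\notin H$ and that the conclusion of Lemma~\ref{lem:half} holds. Let $v\in\phi(V_w)$ have $|v_a|=2s$. Then $v$ vanishes on $Q_t\setminus Q_{t,w}$, and $|v_j|\ge2$ for at least $h$ indices in $H\subseteq Q_{t,w}$. Hence $\dist(v,U)^2\ge h/8$. By homogeneity, every $v\in\phi(V_w)$ satisfies
\begin{equation}\label{eq:dist}
v_a^2\le\frac{32s^2}{h}\dist(v,U)^2\le\frac{32}{R_t}\dist(v,U)^2 .
\end{equation}
Take $z\in V^t$, write $z=\sum_{w'}z^{w'}$ with $z^{w'}\in V_{w'}$, and let $v=\phi(z^w)$. By \eqref{eq:private}, $z_{\rho(w)}=v_a$. Moreover, $\dist(v,U)\le\dist(\phi(z),W)$, because $U$ contains both $W$ and $\phi(z)-v$. Thus \eqref{eq:svd} and \eqref{eq:dist} give
\[
z_{\rho(w)}^2\le\frac{32\,q^{g_t}}{R_t}\,\lambda_{t-1}\|z\|^2 .
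\]
By \eqref{eq:widths}, $g_t\le5\ell$ and $g_1+\dots+g_\ell\le5\ell^2$, so $R_t\ge q^{17\ell^2}$. For $q\ge32$, the factor above satisfies
\[
\frac{32\,q^{g_t}}{R_t}\le q^{1+5\ell-17\ell^2}\le q^{-11\ell^2}=N^{-1/2}.
\]
Hence $w$ is good. For large $q$, the probabilities in \eqref{eq:eventone} and \eqref{eq:eventtwo} add up to at most $5q^{3-g_t}$. This proves the claim.

Finally, suppose that the hypothesis of the claim holds at some $t<\ell$. By Markov's inequality, layer $t$ has more than $R_{t+1}$ bad nodes with probability at most
\[
5q^{3-g_t}\,\frac{R_t}{R_{t+1}}=5q^{3-g_t+g_{t+1}}=5q^{-2}.
\]
The hypothesis holds at $t=1$. At $t=\ell$, the claim shows that the gate is bad with probability at most $5q^{3-g_\ell}=5q^{-2}$. Altogether, the gate is good with probability at least $1-5\ell q^{-2}\ge1-1/q$. A good gate satisfies \eqref{eq:hidden}. \qed

\end{document}
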